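# How little exploration do infinite horizon Pareto multi-armed bandits need?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-armed bandits, Pareto dominance relation, Critical exploration constant, Infinite horizon policies

**Abstract:** Pareto UCB algorithms add a confidence term of size $\sqrt{c\ln n/n_i}$ to each estimated reward vector and play arms whose indexes are non-dominated. We ask how small $c$ can be, and whether it matters that a round plays all of these arms or only one. For every environment with bounded rewards we give an explicit constant $\Gamma$ such that the Pareto projection regret of Pareto UCB1 is logarithmic if $c\Gamma>1$, and is $n^{1-c\Gamma+o(1)}$ otherwise. No fair policy with the same exploration budget has a smaller exponent. With $D$ independent objectives the critical constant can be $D$ times smaller than with one, but a single additional Pareto optimal arm can cancel this gain. The Pareto variance regret has a threshold of its own. For Pareto UCB2, playing one arm is as good as playing all of them while epochs at most double. For any faster growth, it can require more exploration by a factor proportional to $D$.

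## 1 Introduction

In a multi-objective multi-armed bandit (MOMAB), a learner repeatedly pulls one of $K$ arms and observes a random vector of $D$ rewards. Mean vectors are only partially ordered, so the best arms form a *Pareto front*. The learner should avoid dominated arms and divide its pulls evenly over the front (Drugan and Nowé, 2013).

Drugan and Manderick (2015) compare two ways to do this with UCB1 and UCB2 (Auer et al., 2002). An *exploitative* algorithm plays every arm with a non-dominated index. An *exploratory* algorithm plays one such arm at random. In their experiments, Pareto UCB1 improves as its confidence term shrinks, down to the smallest value tested. The growth rate of the epochs has a clear effect on exploratory Pareto UCB2 and little effect on the exploitative variant.

This suggests the question of the present paper. *How far can the confidence term be reduced, and can playing the whole front take its place?* Two effects compete. An unlucky arm is dropped only when its index is beaten in all objectives, which favours a small confidence term. However, a third arm may beat it in most objectives without any bad luck. We then say that the third arm *masks* it. We show that the cheapest way to mask arms determines the exploration needed.

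The closest earlier work has one objective. There, UCB1 has logarithmic regret for $c>1/2$ (Audibert et al., 2009; Bubeck, 2010) and worst-case regret exponent $1-2c$ for $c<1/2$ (Salomon et al., 2011). Fan and Glynn (2021) find regret tail exponents for each environment, as sums of minimal ratios of divergences over the better arms. Our formula has their form when $D=1$, and we borrow their use of the change of measure of Lai and Robbins (1985). Masking by an incomparable arm, fairness over a front, and the choice between one arm and all arms do not arise in that setting.

For reward vectors, Xu and Klabjan (2023) and Guan and Xu (2026) bound the Pareto regret without requiring fairness. Xu (2026) proves fairness guarantees for a top-two algorithm whose temperature exceeds a sufficient level. Ann and Oh (2026) find implicit exploration in multi-objective linear bandits, where arms share parameters. To our knowledge, no exact exploration threshold was known for a Pareto UCB algorithm.

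Section 2 defines the cost of masking and proves a lower bound for all fair policies. Section 3 shows that both variants of Pareto UCB1 attain this bound, and analyses their variance regret. Section 4 treats Pareto UCB2, whose two variants can differ exactly when epochs more than double. Section 5 evaluates the thresholds, including on the wet clutch benchmark of Drugan and Manderick. Conclusions are in Section 6.

## 2 The multi-objective multi-armed bandits problem

An *environment* consists of laws $P_1,\dots,P_K$ on $[0,1]^D$ with means $\mu_1,\dots,\mu_K$. The objectives of an arm may be dependent. We draw in advance a *table* of independent rewards $X_{i,s}\sim P_i$, and write $\bar X_{i,s}$ for the average of the first $s$ rewards of arm $i$. A policy may also use random choices independent of the table.

Vector inequalities, strict or not, hold in every coordinate, and a scalar is added to every coordinate. A vector $x$ *dominates* $y$ if $x\ge y$ and $x\ne y$. The arms with non-dominated means form the Pareto front $\mathcal A^*$. Put

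$$\varepsilon_i=\max_h\min_d(\mu_h^d-\mu_i^d),\qquad \Delta_i=\sqrt D\,\varepsilon_i,\qquad U_i=\{h:\mu_h>\mu_i\}.$$

We call $i$ *suboptimal* if $\varepsilon_i>0$, that is, if $U_i\neq\emptyset$. Let $T_i(n)$ count the pulls of $i$ among the first $n$. The Pareto projection regret and the Pareto variance regret are

$$R_p(n)=\sum_i\Delta_i\,\mathbb E T_i(n),\qquad R_v(n)=\frac1{|\mathcal A^*|}\sum_{h\in\mathcal A^*}\Big(\mathbb ET_h(n)-\frac1{|\mathcal A^*|}\sum_{j\in\mathcal A^*}\mathbb ET_j(n)\Big)^2 .$$

In all asymptotic statements, the environment and the parameters of the algorithm are fixed.

### 2.1 The four algorithms

Algorithm 1 covers the four algorithms of Drugan and Manderick (2015), with a free constant $c>0$. Let $\tau(r)=\lceil\psi(r)\rceil$ and $b(t,s)=\sqrt{c\,\ell(t,s)/s}$, where $\psi$ and $\ell$ are as follows.

| | $\psi(r)$ | $\ell(t,s)$ | original $c$ |
|---|---|---|---|
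| Pareto UCB1 | $r+1$ | $\ln(t\sqrt[4]D)$ | $2$ |
| Pareto UCB2, $\alpha>0$ | $(1+\alpha)^r$ | $\max\{0,\ln(et/(Ds))\}$ | $(1+\alpha)/2$ |

We truncate the second logarithm because it can be negative for $D\ge3$, and we start the epoch counters at zero as in Auer et al. (2002). In formulas shared by both families, UCB1 has $\alpha=0$.

**Algorithm 1** Pareto UCB with exploration constant $c$

1. Pull each arm once and set $r_i\leftarrow0$ for all $i$.
2. Repeat the following round, where $t$ is the number of pulls so far and $T_i=\tau(r_i)$.
   - Compute the indexes $B_i=\bar X_{i,T_i}+b(t,T_i)$ and the set $F$ of arms with non-dominated index.
   - Select all of $F$ (*exploitative*), or one uniformly random arm of $F$ (*exploratory*).
   - Pull each selected arm $\tau(r_i+1)-\tau(r_i)$ times and set $r_i\leftarrow r_i+1$.

A round is *before $n$* if $t<n$. We use three elementary facts.

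**(F1)** The function $\ell(t,s)$ is nondecreasing in $t$ and at most $\ln t+O(1)$. It equals $(1+o(1))\ln t$ uniformly over $s\le\ln^2t$.

**(F2)** The index of an arm outside $F$ is dominated by the index of an arm in $F$.

**(F3)** Given $m$, call an arm *light* while it has fewer than $m$ pulls and *heavy* afterwards. Let $\rho(m)=\min\{r:\tau(r)\ge m\}$. Light arms are selected at most $K\rho(m)$ times in total. Hence the number of rounds in which $F$ contains a light arm is at most $K\rho(m)$ for an exploitative algorithm. Its expectation is at most $K^2\rho(m)$ for an exploratory one.

For a small $\eta>0$, define the following events of the table:

$$
\begin{aligned}
L(y)&=\{\bar X^d_{j,s}+b(y,s)\le\mu_j^d-\eta\ \text{ for some } j,d,s\},\\
V(m)&=\{|\bar X^d_{j,s}-\mu_j^d|\le\eta/2\ \text{ for all } j,d \text{ and all } s\ge m\},\\
E_h(y,z)&=\{\bar X_{h,\tau(r)}+b(y,\tau(r))\le z+\eta\ \text{ for some } r\}.
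\end{aligned}
$$

The events $L(y)$ and $E_h(y,z)$ shrink as $y$ grows. Outside $L(y)$, we have $B_j>\mu_j-\eta$ for all $j$ in all rounds with $t\ge y$. Hoeffding's inequality bounds each term in $L(y)$ by $e^{-2s\eta^2-2c\ell(y,s)}$. Summing over $s$ gives

$$\mathbb P(L(y))\le y^{-2c+o(1)}.\tag{1}$$

The same inequality shows that $V(\ln^2y)$ fails with *negligible* probability, meaning smaller than every power of $1/y$. Take $m=\ln^2y$ and let $t$ be at most a fixed power of $y$. For large $y$, on $V(m)$,

$$\mu_j-\eta\le B_j\le\mu_j+\eta\quad\text{for every heavy arm } j.\tag{2}$$

### 2.2 The cost of masking

Let

$$I_h(z)=\inf\{\mathrm{KL}(Q\|P_h): Q \text{ is a law on } [0,1]^D\text{ with mean}\le z\},$$

with $\inf\emptyset=\infty$. This function is nonincreasing in $z$. Theorem 1 of Csiszár (1984) and Pinsker's inequality give, for all $s$ and $z$,

$$\mathbb P(\bar X_{h,s}\le z)\le e^{-sI_h(z)},\qquad I_h(z)\ge2\max_d(\mu_h^d-z^d)_+^2.\tag{3}$$

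Suppose that $h$ has $s$ pulls and put $\beta^2=c\ln n/s$. Its index stays below $\mu_j$ until time $n$ with probability about $n^{-cI_h(\mu_j-\beta)/\beta^2}$. This motivates the definitions

$$w(h,j)=\inf_{\beta>0}\frac{I_h(\mu_j-\beta)}{\beta^2},\qquad \Gamma_i=\sum_{h\in U_i}\min_{j\notin U_i}w(h,j),\qquad \Gamma=\min_{i:\,\varepsilon_i>0}\Gamma_i.\tag{4}$$

Thus $\Gamma_i$ is the cost of masking every arm strictly better than $i$, each by whichever remaining arm is cheapest.

UCB2 inspects an arm only at geometrically spaced counts. We call a positive vector $(\beta_h)$ *admissible* for UCB2 if all ratios $\beta_h^2/\beta_{h'}^2$ are integer powers of $1+\alpha$. For UCB1, every positive vector is admissible. Let

$$\Gamma_i^\alpha=\inf\sum_{h\in U_i}\frac{I_h(\mu_{j(h)}-\beta_h)}{\beta_h^2},$$

where the infimum is over arms $j(h)\notin U_i$ and admissible $\beta$. Then $\Gamma_i^0=\Gamma_i$, and $\Gamma_i^\alpha=\Gamma_i$ when $|U_i|=1$. Rounding each $\beta_h^2$ down to a power of $1+\alpha$ shows that $\Gamma_i\le\Gamma_i^\alpha\le(1+\alpha)\Gamma_i$.

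**Lemma 1.** *Let $U$ be a nonempty set of arms, and let $z_h\in[0,1]^D$ satisfy $\mu_h\not\le z_h$ for $h\in U$. Let $G$ be the infimum of $\sum_{h\in U} I_h(z_h-\beta_h)/\beta_h^2$ over admissible $\beta$, and let $0<\gamma<cG$. If $\eta$ is small enough, then for all large $y$,*

$$\mathbb P\Big(\bigcap_{h\in U}E_h(y,z_h)\Big)\le y^{-\gamma}.$$

*Proof.* Let $g=\min_h\max_d(\mu_h^d-z_h^d)>0$. Take $\theta\in(0,1/2)$ small and $\eta\le\theta^2\le g/2$. By (3), a given count $s$ witnesses $E_h(y,z_h)$ with probability at most $e^{-sg^2/2}$. Counts above $\ln^2y$ therefore contribute a negligible amount.

At most $(\ln^2y)^K$ vectors of counts $s_h=\tau(r_h)$ remain. Fix one and put $b_h=b(y,s_h)$. By independence, it witnesses all the events with probability at most $e^{-S}$, where

$$S=\sum_hs_hI_h(z_h+\eta-b_h).$$

If some $b_h>2$, then $S=\infty$. If some $b_h<\theta$, then $s_h\ge(c-o(1))\ln y/\theta^2$. In that case $S\ge s_hg^2/2\ge(\gamma+1)\ln y$, provided $\theta$ is small.

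Otherwise all $b_h$ lie in $[\theta,2]$. Then $s_h\ge(c/4-o(1))\ln y$, so $s_h=(1+o(1))\psi(r_h)$ uniformly. The vector

$$\beta_h=(1-2\theta)\sqrt{c\ln y/\psi(r_h)}$$

is admissible, and $b_h-\eta\ge(1-\theta)b_h\ge\beta_h$ for large $y$. Since $s_h\ge\psi(r_h)$, we get $S\ge(1-2\theta)^2cG\ln y$. Choose $\theta$ with $(1-2\theta)^2cG>\gamma$ and sum over the count vectors. □

The next lemma is the standard change of measure.

**Lemma 2.** *Let $\mathbb P'$ be obtained by replacing $P_h$ with $Q_h$ for $h\in U$, where $k_h=\mathrm{KL}(Q_h\|P_h)<\infty$. Along a sequence of values of $n$, let integers $s_h$ satisfy $s_h/\ln n\to a_h\in(0,\infty)$. Let the event $A_n$ depend on each arm $h\in U$ only through its first $s_h$ rewards. If $\liminf\mathbb P'(A_n)>0$, then*

$$\mathbb P(A_n)\ge n^{-\sum_ha_hk_h-o(1)}.$$

*Proof.* Let $\Lambda$ be the log likelihood ratio of $\mathbb P'$ to $\mathbb P$ on these rewards. Then $\mathbb P(A_n)\ge\mathbb E'[\mathbf 1_{A_n}e^{-\Lambda}]$. By the law of large numbers, $\Lambda/\ln n\to\sum_h a_hk_h$ in $\mathbb P'$-probability. □

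The dependence condition holds for any event that is determined by the first $n$ pulls and implies $T_h(n)\le s_h$ for all $h\in U$.

**Lemma 3.** *Run any of the four algorithms, and let $\varepsilon_h>0$. Along a sequence of values of $n$, let $s$ be a value of $\tau$ with $s/\ln n\to a>c/\varepsilon_h^2$. Then $\mathbb P(T_h(n)\le s)\to1$.*

*Proof.* Choose $j$ with $\mu_j\ge\mu_h+\varepsilon_h$, and $\eta$ with $\sqrt{c/a}+3\eta<\varepsilon_h$. With probability tending to one, $\bar X_{h,s}\le\mu_h+\eta$ and $L(s)$ fails. For large $n$, every round before $n$ with $T_h=s$ then has

$$B_h\le\mu_h+\sqrt{c/a}+2\eta<\mu_j-\eta<B_j.$$

So $h$ is not selected in any such round. □

### 2.3 The least exploration of a fair policy

Call an arbitrary policy

- *fair* if, in every environment, every arm with $\varepsilon_i=0$ satisfies $\liminf\mathbb ET_i(n)/n>0$;
- *$c$-frugal* if, in every environment, every suboptimal arm satisfies $\mathbb P\big(T_h(n)\le(c+\delta)\ln n/\varepsilon_h^2\big)\to1$ for all $\delta>0$.

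Fairness in this sense is much weaker than equal shares. Frugality limits the exploration in a typical run.

**Theorem 1.** *For every fair $c$-frugal policy, every environment and every suboptimal arm $i$ with $\Gamma_i<\infty$,*

$$\mathbb ET_i(n)\ge n^{1-c\Gamma_i-o(1)}.$$

*Proof.* Fix $\delta>0$. For $h\in U_i$ choose $j(h)\notin U_i$, $\beta_h>0$ and a law $Q_h$ with mean $\mu_h'\le\mu_{j(h)}-\beta_h$, such that

$$\sum_{h\in U_i}\mathrm{KL}(Q_h\|P_h)/\beta_h^2\le\Gamma_i+\delta.$$

Replace each $P_h$ with $Q_h$. In the new environment $\varepsilon_h'\ge\beta_h$. Also $\mu_h'\not\ge\mu_i$, since otherwise $j(h)$ would belong to $U_i$. Hence $\varepsilon_i'=0$.

Let $s_h=\lceil(c+\delta)\ln n/\beta_h^2\rceil$. By fairness and frugality, there is $\kappa>0$ such that the event

$$\{T_i(n)\ge\kappa n,\ \text{ and } T_h(n)\le s_h\text{ for all }h\in U_i\}$$

has $\mathbb P'$-probability bounded away from zero for large $n$. By Lemma 2, its $\mathbb P$-probability is at least $n^{-(c+\delta)(\Gamma_i+\delta)-o(1)}$. Let $\delta\to0$. □

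## 3 The critical exploration constant of Pareto UCB1

In this section we show that both variants of Pareto UCB1 attain the bound of Theorem 1 in every environment. Ties between means are allowed.

### 3.1 Exploitative Pareto UCB1

**Theorem 2.** *Exploitative Pareto UCB1 is fair and $c$-frugal. In every environment, every suboptimal arm $i$ satisfies*

$$\mathbb ET_i(n)=\begin{cases}(c+o(1))\ln n/\varepsilon_i^2&\text{if }c\Gamma_i>1,\\[2pt] n^{1-c\Gamma_i+o(1)}&\text{if }c\Gamma_i\le1.\end{cases}$$

*Proof.* The steps are reused later, so each one names the algorithms it covers.

**Step 1: fairness and lower bounds (both UCB1 variants).** Frugality follows from Lemma 3. Fix $\delta\in(0,1)$. Let $W_n$ be the event that $|\bar X_{j,s}^d-\mu_j^d|\le\delta\,b(n/2,s)$ for all $j$, $d$ and $s\le n$. By the law of the iterated logarithm,

$$\max_{s\le n}\sqrt s\,|\bar X_{j,s}^d-\mu_j^d|=O(\sqrt{\ln\ln n})\quad\text{almost surely},$$

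so $\mathbb P(W_n)\to1$.

Consider any arm $i$ and the rounds with $n/2\le t<n$. For large $n$ there are at least $n/(3K)$ of them. If $i\notin F$ in such a round, take $j\in F$ with $B_j\ge B_i$, and an objective $d$ with $\mu_j^d-\mu_i^d\le\varepsilon_i$. On $W_n$ this gives

$$(1-\delta)\,b(t,T_i)\le\varepsilon_i+(1+\delta)\,b(t,T_j).\tag{5}$$

Suppose $\varepsilon_i=0$ and take $\delta=1/2$. Then (5) gives $T_j\le9T_i$. So in each of these rounds, $F$ contains an arm with at most $9T_i$ pulls, namely $i$ or $j$. Given the table and the past, such an arm is selected with probability at least $1/K$. There are at most $9KT_i(n)$ such selections. Hence $\mathbb E[T_i(n)\mid\text{table}]\ge n/(27K^3)$ on $W_n$. This proves fairness, and Theorem 1 gives the polynomial lower bound.

Suppose $\varepsilon_i>0$. Take $0<a<c/\varepsilon_i^2$, and $\delta$ with $(1-\delta)\sqrt{c/a}>\varepsilon_i$. If $W_n$ holds and $T_i(n)\le a\ln n$, then (5) gives $T_j=O(\ln n)$. So $F$ contains an arm with fewer than $\ln^2n$ pulls in at least $n/(3K)$ rounds. By (F3) and Markov's inequality, the probability of this tends to zero. Thus $\mathbb ET_i(n)\ge(c-o(1))\ln n/\varepsilon_i^2$.

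**Step 2: reduction to one selection (all four algorithms).** Fix a suboptimal arm $i$, a number $a>c/\varepsilon_i^2$ and $0<\gamma<c\Gamma_i^\alpha$. Take $\eta$ small, with

$$\sqrt{c/a}+3\eta<\varepsilon_i,\qquad \mu_h>\mu_i+2\eta\quad\text{for all }h\in U_i.$$

Let $J_r$ be the event that $i$ is selected with counter $r_i=r$ in a round before $n$. Then

$$\mathbb ET_i(n)\le(1+\alpha)a\ln n+1+\sum_{r:\ a\ln n\le\tau(r)<n}\big(\tau(r+1)-\tau(r)\big)\,\mathbb P(J_r).$$

Fix $r$ in this sum, and put $x=\tau(r)$ and $m=\ln^2x$. All estimates below are for $x\to\infty$ and are uniform in $n$.

Choose $h$ with $\mu_h\ge\mu_i+\varepsilon_i$. On $J_r\cap V(m)$, the round in question has $B_i\le\mu_i+\sqrt{c/a}+\eta<\mu_h-\eta$. Since $i\in F$, the event $L(t)$ holds. If $t\ge x^{1/c}$, then $L(x^{1/c})$ holds too. By (1),

$$\mathbb P(J_r)\le x^{-2+o(1)}+\mathbb P(J_r'),\qquad J_r'=J_r\cap V(m)\cap\{\text{this round has }t<x^{1/c}\}.$$

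Since $\tau(r+1)\le(2+\alpha)\tau(r)$, the sum over $r$ can be compared with a sum over all integers up to $(2+\alpha)n$. For any $\gamma'>0$ we obtain

$$\mathbb P(J'_r)\le x^{-\gamma'+o(1)}\ \Longrightarrow\ \mathbb ET_i(n)\le\begin{cases}(1+\alpha)a\ln n+O(1)&\text{if }\gamma'>1,\\ n^{1-\gamma'+o(1)}&\text{if }\gamma'\le1.\end{cases}\tag{6}$$

**Step 3: a clean round forces masking (all four algorithms).** Call a round *clean* if $F$ contains $i$ and contains no light arm. On $V(m)$, consider a clean round with $t<x^{1/c}$ and $T_i\ge y$.

No arm $h\in U_i$ belongs to $F$, because it would be heavy and (2) would give $B_h>B_i$. By (F2) and (2), each $h\in U_i$ therefore satisfies $B_h\le\mu_j+\eta$ for some $j\notin U_i$. Since $t\ge y$, the following event holds:

$$M(y)=\bigcap_{h\in U_i}\ \bigcup_{j\notin U_i}E_h(y,\mu_j).$$

Here $\mu_h\not\le\mu_j$, as otherwise $j\in U_i$. Apply Lemma 1, with an exponent between $\gamma$ and $c\Gamma_i^\alpha$, to each of the finitely many choices $h\mapsto j(h)$. For small $\eta$ and large $y$,

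$$\mathbb P(M(y))\le y^{-\gamma}.\tag{7}$$

**Step 4: finding a clean round (both exploitative variants).** On $J_r'$, consider the rounds that select $i$ with the counters $r-K\rho(m),\dots,r$. By (F3), one of them is clean. So $M(y)$ holds for $y=\tau(r-K\rho(m))$.

For UCB1, $y=x-O(\ln^2x)$. For UCB2, $\rho(m)=O(\ln\ln x)$, so again $y=x^{1-o(1)}$. By (7), $\mathbb P(J_r')\le x^{-\gamma+o(1)}$. Apply (6), and let $a\downarrow c/\varepsilon_i^2$ and $\gamma\uparrow c\Gamma_i^\alpha$. □

The critical constant is therefore $1/\Gamma$. For $c\le1/\Gamma$ we have $R_p(n)=n^{1-c\Gamma+o(1)}$, and no fair $c$-frugal policy has a smaller exponent. For $c>1/\Gamma$,

$$R_p(n)\sim cD\sum_{i:\,\Delta_i>0}\frac{\ln n}{\Delta_i}.$$

At $c=2$ and $D\ge5$, this exceeds the leading term $\sum_i8\ln n/\Delta_i$ in Theorem 1 of Drugan and Manderick (2015). The discrepancy disappears if the gap in that theorem, and in its regret, is read as $\varepsilon_i$.

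### 3.2 Exploratory Pareto UCB1

An exploratory algorithm can fail in a second way: a light arm may stay in $F$ without being drawn. The next lemma bounds the probability of this, in the notation of Steps 2 and 3.

**Lemma 4.** *Run either exploratory algorithm, and let $0\le k\le r+1-\rho(m)$. Let $G_k$ be the event that $i$ is selected with each of the counters $r-k+1,\dots,r$, and that none of these $k$ rounds is clean. Then*

$$\mathbb P(G_k\mid\text{table})\le2^{-k}(k+1)^{K\rho(m)}.$$

*Proof.* Arm $i$ is heavy at these counters. Consider the rounds in which $i$ has one of these counters and $F$ contains both $i$ and a light arm. Call such a round a *duel* if it selects either $i$ or the light arm of $F$ with the smallest label.

Given the table and the past, $i$ wins a duel with probability $1/2$. If there are only finitely many duels, extend their outcomes with independent fair coins. On $G_k$, arm $i$ wins $k$ duels, and by (F3) it loses at most $\nu=K\rho(m)$. So the first $k+\nu$ outcomes include at least $k$ wins. This has probability at most $\binom{k+\nu}{k}2^{-k}\le(k+1)^\nu2^{-k}$. □

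**Theorem 3.** *Theorem 2 also holds for exploratory Pareto UCB1.*

*Proof.* Only Step 4 has to be replaced. Take $k=\lfloor x/2\rfloor$. On $J_r'$, either $G_k$ holds or Step 3 gives $M(x/2)$. Since $\rho(m)=O(\ln^2x)$, Lemma 4 shows that $G_k$ has negligible probability. Now use (7) and (6). □

### 3.3 The threshold for the Pareto variance regret

A large projection regret requires all arms of some $U_i$ to be masked. One masked Pareto optimal arm is enough to upset the equal shares. For $h\in\mathcal A^*$ let

$$v_h=\min_{j\ne h}w(h,j),\qquad v=\min_{h\in\mathcal A^*}v_h.$$

Every nonempty $U_i$ contains a Pareto optimal arm, so $v\le\Gamma$.

**Theorem 4.** *Suppose that $|\mathcal A^*|\ge2$ and that the Pareto optimal arms have distinct means. Both variants of Pareto UCB1 satisfy*

$$R_v(n)\le n^{2(1-cv)_++o(1)}.$$

*If $cv<1$ and the $v_h$ are not all equal, then $R_v(n)=n^{2(1-cv)+o(1)}$.*

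*Proof.* For $h\in\mathcal A^*$, let $S_h$ count the rounds before $n$ with $h\notin F$. In a given round, all arms of $F$ have the same selection probability, which lies in $[1/K,1]$. Summing over rounds gives

$$\mathbb ET_h(n)=Z-Y_h+O(1),\qquad \mathbb ES_h/K\le Y_h\le\mathbb ES_h,$$

where $Z$ does not depend on $h$. So $\sqrt{R_v(n)}$ is within $O(1)$ of the standard deviation of the numbers $Y_h$.

Take $m=\ln^2n$ and $0<\gamma<cv_h$. Suppose that $h\notin F$ at time $t<n$. By (F2) and (2), either $V(m)$ fails, or $F$ contains a light arm, or $E_h(t,\mu_j)$ holds for some $j\ne h$. Our assumption gives $\mu_h\not\le\mu_j$. By (F3) and Lemma 1,

$$\mathbb ES_h=O\Big(\ln^2n+\sum_{t=1}^{n}t^{-\gamma}\Big).$$

Hence $Y_h\le n^{(1-cv_h)_++o(1)}$, which proves the upper bound.

Now let $v_h=v<1/c$ and fix $\delta>0$. Choose $j\neq h$, $\beta>0$ and a law $Q$ with mean at most $\mu_j-\beta$, such that $\mathrm{KL}(Q\|P_h)/\beta^2\le v+\delta$. Replace $P_h$ with $Q$ and put $s=\lceil(c+\delta)\ln n/\beta^2\rceil$.

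By Lemma 3, $\mathbb P'(T_h(n)\le s)\to1$. The expected number of rounds with $h\in F$ and $T_h\le s$ is at most $Ks$, while there are at least $n/K-1$ rounds before $n$. So the event $\{T_h(n)\le s,\ S_h\ge n/(2K)\}$ has $\mathbb P'$-probability tending to one. Lemma 2 and $\delta\to0$ give $Y_h\ge n^{1-cv-o(1)}$.

For an arm $h'$ with $v_{h'}>v$, the upper bound on $Y_{h'}$ has a strictly smaller exponent. Thus $Y_h-Y_{h'}=n^{1-cv+o(1)}$. □

For $1/\Gamma<c<1/v$ and unequal $v_h$, the projection regret is logarithmic while the variance regret is polynomial. Section 5.2 shows that this range is nonempty for the wet clutch.

## 4 The critical exploration constant of Pareto UCB2

In Pareto UCB2 an arm reaches $n$ pulls after only $O(\ln n)$ selections. A run of unlucky draws can therefore last until time $n$ with only polynomially small probability. In this section we determine when this matters.

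Call $i$ *untied* if every arm $j\ne i$ with $\mu_j\ge\mu_i$ belongs to $U_i$. All arms are untied if no two arms have the same mean in any objective.

### 4.1 Exploitative Pareto UCB2

**Theorem 5.** *Run exploitative Pareto UCB2 with any $\alpha>0$, and let $i$ be suboptimal. If $c\Gamma_i^\alpha>1$, then*

$$\mathbb ET_i(n)\le\big((1+\alpha)c+o(1)\big)\ln n/\varepsilon_i^2.$$

*If $c\Gamma_i^\alpha\le1$, then*

$$\limsup_{n\to\infty}\frac{\ln\mathbb ET_i(n)}{\ln n}\le1-c\Gamma_i^\alpha,$$

*with equality when $i$ is untied.*

*Proof.* Steps 2–4 of Theorem 2 give the upper bounds. We prove the lower bound for both UCB2 variants and every $\alpha>0$.

First consider any environment in which $\mu_j\not\ge\mu_i$ for all $j\ne i$. We claim that

$$\ln T_i(n)/\ln n\to1\quad\text{in probability}.\tag{8}$$

Choose $\eta$ such that every $j\ne i$ has an objective $d$ with $\mu_j^d+2\eta<\mu_i^d$. Put $m=\ln^2n$. With probability tending to one, $V(m)$ holds and $L(m)$ fails. Then $F$ contains a light arm in every round before $n$ with $i\notin F$. For $t<m$ this is because all arms are light. For $t\ge m$ it follows from (F2), (2) and $B_i>\mu_i-\eta$. By (F3), the number of these rounds is $O(\ln\ln n)$ in probability.

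Fix $j\ne i$ and follow $r_j-r_i$ through the rounds before $n$. There are at most $K\rho(n)=O(\ln n)$ of them.

- A round with $i\notin F$ increases the difference by at most one.
- A round with $j\notin F$ does not increase it.
- The rounds with $i,j\in F$ contribute a martingale with increments in $\{-1,0,1\}$. Their total is $O(\sqrt{\ln n})$ in probability.

So, after the last round before $n$, $\max_j r_j-r_i=o(\ln n)$ in probability. At that point some arm has $\tau(r_j)\ge n/K$, and $T_i(n)\ge\tau(r_i-1)$. This proves (8).

Return to the given environment, with $i$ untied. Choose $j(h)$, $\beta_h$ and $Q_h$ as in Theorem 1, now with $\beta$ admissible and total cost at most $\Gamma_i^\alpha+\delta$. No other arm of the modified environment has mean at least $\mu_i$, so (8) holds there.

Write $\beta_h^{-2}=\theta(1+\alpha)^{e_h}$ with $\theta>0$ and integers $e_h$. For $k\to\infty$, take

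$$n=\Big\lceil\exp\frac{(1+\alpha)^k}{\theta(c+\delta)}\Big\rceil,\qquad s_h=\tau(k+e_h).$$

Then $s_h/\ln n\to(c+\delta)/\beta_h^2$. By (8) and Lemma 3, the event

$$\{T_i(n)\ge n^{1-\delta},\ \text{ and } T_h(n)\le s_h\text{ for all }h\in U_i\}$$

has $\mathbb P'$-probability tending to one. Along this sequence, Lemma 2 gives $\mathbb ET_i(n)\ge n^{1-\delta-(c+\delta)(\Gamma_i^\alpha+\delta)-o(1)}$. Let $\delta\to0$. □

### 4.2 Exploratory Pareto UCB2

Each duel won by a suboptimal arm costs a factor $1/2$ in probability and multiplies its pulls by about $1+\alpha$. The balance between the two is measured by

$$\lambda=\frac{\ln2}{\ln(1+\alpha)}.$$

**Theorem 6.** *If $0<\alpha\le1$, then Theorem 5 also holds for exploratory Pareto UCB2.*

*Proof.* The lower bound is already proved, so we only replace Step 4. On $J_r'$, the round that selects $i$ with counter $r$ has $t\ge x$, $B_i\le\mu_i+\eta$ and $i\in F$. Hence the following event holds:

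$$H(x)=\{\bar X^d_{h,\tau(r')}+b(x,\tau(r'))\le\mu_i^d+\eta\ \text{ for some }h\in U_i,\ d,\ r'\}\subseteq L(x).$$

Put $k_0=r+1-\rho(m)$, and let $k\le k_0$ be the largest integer for which $G_k$ holds.

- If $k<k_0$, the round selecting $i$ with counter $r-k$ is clean. So $M(y)$ holds for $y=\tau(r-k)\in[m,x]$, and $2^{-k}\le(2y/x)^\lambda$.
- If $k=k_0$, then $2^{-k}\le x^{-\lambda+o(1)}$. We record this case as $y=1$, and let $M(1)$ denote the sure event.

There are $O(\ln x)$ values of $k$, and $(k+1)^{K\rho(m)}\le e^{O((\ln\ln x)^2)}=x^{o(1)}$. The events $M(y)$ and $H(x)$ depend only on the table. Lemma 4 therefore gives, for every $\alpha>0$,

$$\mathbb P(J_r')\le x^{o(1)}\sup_{y\in\{1\}\cup[m,x]}(y/x)^\lambda\,\mathbb P\big(M(y)\cap H(x)\big).\tag{9}$$

Write $y=x^u$. By (1) and (7), we may apply (6) with

$$\gamma'=\min_{0\le u\le1}\big[\lambda(1-u)+\max\{\gamma u,2c\}\big].\tag{10}$$

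If $\alpha\le1$, then $\lambda\ge1$ and the bracket is at least $1+(\gamma-1)u$. For $\gamma\le1$ this gives $\gamma'\ge\gamma$. For $\gamma>1$, the bracket exceeds one when $u>0$ and is at least $1+2c$ when $u=0$. It is continuous, so $\gamma'>1$. Conclude as in Step 4. □

Equation (10) also gives $\gamma'\ge2c$ for every $\alpha$. At the original value $c=(1+\alpha)/2$, exploratory Pareto UCB2 thus satisfies $\mathbb ET_i(n)\le((1+\alpha)^2+o(1))\ln n/(2\varepsilon_i^2)$. The size of the front does not enter the leading term.

The next theorem shows that the condition $\alpha\le1$ in Theorem 6 is sharp.

**Theorem 7.** *Let $K=2$. Let the objectives of arm 1 be independent with a common law $p$. Let $\mu_2=(q,\dots,q)$, where $q$ is below the mean of $p$. Let $w_1$ be the cost $w(1,2)$ of the problem with one objective, and assume $w_1<\infty$. For every $\alpha>0$, exploratory Pareto UCB2 satisfies*

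$$\limsup_{n\to\infty}\frac{\ln R_p(n)}{\ln n}=\max\{0,\ 1-cDw_1,\ 1-cw_1-\lambda\}.$$

*Moreover, $R_p(n)=O(\ln n)$ if $c>\max\{1/D,\,1-\lambda\}/w_1$.*

*Proof.* The divergence from a product law is at least the sum of the divergences of the marginals, with equality for products. Hence $\Gamma_2^\alpha=\Gamma_2=Dw_1$.

*Upper bound.* Let $E^d(y)$ be the event $E_1(y,q)$ for objective $d$ alone. These events are independent for different $d$. For $0<\gamma<cw_1$, the proof of Lemma 1 applied to one objective gives $\mathbb P(E^d(y))\le y^{-\gamma}$ for large $y$.

We have $H(x)=\bigcup_dE^d(x)$, and $M(y)\subseteq\bigcap_dE^d(y)$ for $y\ge m$. For every $y$ in (9), it follows that

$$\mathbb P(M(y)\cap H(x))\le D\,x^{-\gamma}y^{-(D-1)\gamma}.$$

Thus (6) applies with

$$\gamma'=\min_{0\le u\le1}\big[\lambda(1-u)+\gamma+(D-1)\gamma u\big]=\min\{D\gamma,\ \gamma+\lambda\}.$$

Let $\gamma\uparrow cw_1$.

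*Lower bound.* The term $0$ is trivial, and the term $1-cDw_1$ comes from the proof of Theorem 5. For the last term, choose $\beta>0$ and a scalar law $Q$ with mean at most $q-\beta$, such that $\mathrm{KL}(Q\|p)/\beta^2\le w_1+\delta$. Change only the first objective of arm 1 to $Q$. As before, take a sequence of $n$ and values $s$ of $\tau$ with $s/\ln n\to(c+\delta)/\beta^2$.

Choose $\eta$ with $\beta\sqrt{c/(c+\delta)}+2\eta<\beta$. Let $A_n$ be the event that

$$\bar X^1_{1,s}\le q-\beta+\eta,\qquad \bar X^1_{2,s'}+b(s,s')>q-\eta\quad\text{for all }s'.$$

By (1) and the law of large numbers, $\mathbb P'(A_n)\to1$. Lemma 2 gives $\mathbb P(A_n)\ge n^{-(c+\delta)(w_1+\delta)-o(1)}$.

On $A_n$, for large $n$, every round before $n$ with $T_1=s$ has $B_1^1<q-\eta<B_2^1$. In each such round, arm 2 belongs to $F$ and is selected with probability at least $1/2$. Time $n$ is reached after at most $\rho(n)$ selections of arm 2. Given a table in $A_n$, we thus have $T_2(n)\ge n-s$ with probability at least $2^{-\rho(n)}\ge n^{-\lambda}/2$. Multiply the two probabilities and let $\delta\to0$. □

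In this environment the other three algorithms have critical constant $1/(Dw_1)$. For exploratory Pareto UCB2 it is larger by the factor

$$\max\{1,\ D(1-\lambda)\}.$$

For each $\alpha>1$, this factor grows linearly in $D$. Between the two critical constants, the exploitative variant has logarithmic regret, while the exploratory variant has polynomial regret along a sequence of horizons. As $\alpha\to\infty$, the exploratory threshold tends to $1/w_1$, its value with one objective.

## 5 Numerical values of the thresholds

In this section we evaluate the costs in (4). We write $\mathrm{kl}$ for the Bernoulli divergence.

### 5.1 The influence of the number of objectives

**Proposition 1.** *Let $g=\mu_h-\mu_j$ have a positive coordinate.*

1. *For any reward laws, $w(h,j)\ge2(1+\max_dg^d)^2>2$.*
2. *If the objectives of arm $h$ are independent, then $w(h,j)\ge2\inf_{x>0}\sum_d(1+xg^d)_+^2$. This is at least $2D$ when $\sum_dg^d\ge0$.*

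*Proof.* The value $I_h(\mu_j-\beta)$ is finite only if $\beta\le1$, so the first claim follows from (3). For the second, apply Pinsker's inequality to each marginal and put $x=1/\beta$. Finally, $(1+u)_+^2\ge1+2u$ for all real $u$. □

So $c=1/2$ gives Pareto UCB1 logarithmic projection regret in every environment. Much less is needed if the objectives are independent and the front is *flat*, meaning that $\sum_d\mu_h^d$ is the same for all $h\in\mathcal A^*$. Every nonempty $U_i$ then contains an arm with the largest total. Hence $\Gamma\ge2D$, and any $c>1/(2D)$ suffices.

Both constants are sharp, and one arm can make the difference. Take $D\ge2$ independent Bernoulli objectives and

$$\mu_1=(\tfrac12,\dots,\tfrac12),\qquad\mu_2=\mu_1-\xi,\qquad\mu_3=(\tfrac12-2\xi,\tfrac34,\dots,\tfrac34).$$

Use $\beta=\sqrt\xi$ and let $\xi\to0$. With arms 1 and 2 alone,

$$2D\le\Gamma\le D\,\mathrm{kl}(\tfrac12-\xi-\sqrt\xi,\tfrac12)/\xi\to2D.$$

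Arm 3 is Pareto optimal and changes no gap. However, it masks arm 1 after bad luck in the first objective only. With all three arms,

$$2<\Gamma\le\mathrm{kl}(\tfrac12-2\xi-\sqrt\xi,\tfrac12)/\xi\to2.$$

Adding arm 3 thus multiplies the critical constant by a factor tending to $D$.

### 5.2 The wet clutch

Drugan and Manderick (2015, Table 1) list 54 mean vectors, of which 16 are Pareto optimal. We keep their labels and take the two Bernoulli objectives to be independent. We read their parameter $C$ as multiplying the confidence term of Pareto UCB1, so that $c=2C^2$.

**The projection regret.** Arm 32 has $U_{32}=\{5\}$. Mask $\mu_5=(0.379,0.783)$ by $\mu_7=(0.509,0.742)$, with $\beta=0.26$. This gives

$$\Gamma\le\frac{\mathrm{kl}(0.249,0.379)+\mathrm{kl}(0.482,0.783)}{0.26^2}<3.78.$$

For a lower bound, Proposition 1 gives $\Gamma_i>4$ whenever $|U_i|\ge2$. In their table, $U_i=\{h\}$ occurs only for $h\in\{1,2,3,5,11,12,15\}$. For such an $h$, an arm $j\neq h$ with $\mu_j\le\mu_h$ has $w(h,j)\ge4$. Since $w(h,j)$ is nonincreasing in $\mu_j$, it remains to check the Pareto optimal arms $j\ne h$.

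Let $h$ lead $j$ by $g_+$ in one objective and trail it by $g_-$ in the other. The listed means give $g_-/g_+\le3.2$ for all these pairs. The largest ratio is $0.130/0.041$, at $(h,j)=(5,7)$. Hence $3.2(1+xg_+)+(1-xg_-)_+\ge4.2$ for all $x>0$. Proposition 1 and the Cauchy–Schwarz inequality give

$$\Gamma\ge\frac{2\cdot4.2^2}{1+3.2^2}>3.13.$$

The critical multiplier $(2\Gamma)^{-1/2}$ therefore lies between $0.36$ and $0.40$. The value $C=0.1$, which did best in their simulations, has $R_p(n)\ge n^{0.92}$ for all large $n$. This asymptotic statement is compatible with their observations at a fixed horizon.

**The variance regret.** Mask $\mu_9=(0.514,0.711)$ by $\mu_{10}=(0.540,0.710)$, with $\beta=0.026$. This gives

$$v\le\mathrm{kl}(0.684,0.711)/0.026^2<2.6.$$

Arm 7 has the largest total, so $v_7\ge4$ and the $v_h$ are not all equal. By Theorem 4 and Proposition 1, the critical multiplier $(2v)^{-1/2}$ lies between $0.438$ and $0.5$. For $0.40\le C\le0.43$, the projection regret is logarithmic and the variance regret is polynomial.

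## 6 Conclusion

The exploration needed by a fair Pareto bandit policy is set by the cost of masking its good arms. Both variants of Pareto UCB1 have critical constant $1/\Gamma$, and below it they have the best regret exponent available to a fair $c$-frugal policy. Independent objectives can reduce this constant by a factor $D$, depending on the shape of the front. Sharing pulls evenly over the front can require strictly more exploration than avoiding suboptimal arms.

In environments without ties, playing the whole front and playing one random member give the same threshold for UCB1, and for UCB2 with $\alpha\le1$. For every $\alpha>1$, playing the whole front can be better by a factor proportional to $D$.

Two cases remain open. At the critical constant we show only that the projection regret is $n^{o(1)}$. For exploratory Pareto UCB2 with $\alpha>1$, we determine the threshold only in the environments of Theorem 7.
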